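\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A sharp criterion for exponential decay of a 1D wave equation\\ with a weak nonmonotone distributed damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a one-dimensional Dirichlet wave equation with a distributed damping which has a positive slope at the origin, need not be monotone, and may act on any set of positive measure. Exponential decay is known when the initial gradient and velocity are bounded. For Lipschitz sublinear dampings satisfying a mild condition at infinity, such as saturations or $s/(1+s^2)$, we determine all the initial conditions whose trajectories decay exponentially in $W^{1,p}_0\times L^p$, $1\le p<\infty$. For a saturation, they are exactly those with exponentially integrable gradient and velocity. A scalar ODE gives the exact decay exponent whenever its prediction does not exceed the rate of the linearized system. For Lipschitz dampings bounded away from zero at infinity, this ODE also gives two-sided bounds on the slower trajectories. Finally, on every smooth bounded domain of dimension at least two and for every Lipschitz sublinear damping, we show that no decay rate holds for bounded initial velocities, however small.
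\end{abstract}

\noindent\textbf{Keywords:} wave equation, nonmonotone damping, saturation, optimal decay rates.

\section{Introduction}

The subject of this paper is the speed at which a vibrating string is brought to rest by a nonlinear distributed feedback that is weak for large velocities. The basic example is a saturated actuator. We do not assume that the feedback is monotone, and we allow it to tend to zero at infinity.

Marx, Chitour and Prieur \cite{MCP,CMP} studied this problem in the spaces $H_p=W^{1,p}_0(0,1)\times L^p(0,1)$, building on the convex functionals of Haraux \cite{Haraux}. Their main theorem states that initial conditions of size at most $R$ in $H_\infty$ lead to exponential decay in $H_p$, $2\le p<\infty$, at a rate depending on $R$. They also ask what happens in higher dimension.

Earlier, Feireisl \cite{Feireisl} had proved strong convergence, without a rate, for nonmonotone dampings in one dimension. Martinez and Vancostenoble \cite{MV} had obtained rates for strong solutions in dimension two. The $L^p$ theory has since grown. Linear localized dampings are treated for $1<p<\infty$ in \cite{KMJC} and, with time-dependent coefficients, by Chitour and Nguyen \cite{CN}. Nonlinear localized dampings are considered in \cite{KC,CKMM}. In particular, Chitour, Kafnemer, Martinez and Mebkhout \cite{CKMM} obtain decay rates for all data in $H_p$, $1<p<\infty$, but for dampings which grow linearly at infinity. To our knowledge, the exponential estimates available for a saturated string all require data in $H_\infty$, and no necessary condition is known. More is known for \emph{boundary} dampings, where the dynamics reduces exactly to the iteration of a scalar map and where saturation can cause arbitrarily slow decay \cite{VM,CMM}.

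Our main result replaces the assumption $(z_0,z_1)\in H_\infty$ by a condition which is necessary and sufficient. It holds for $1\le p<\infty$ and for the Lipschitz sublinear dampings of Definition \ref{def-weak}. It also gives the exact decay exponent when the large values of the data, rather than the linearized system, limit the decay. The theorem of \cite{MCP} follows from the proof, with a rate independent of $R$. For Lipschitz dampings bounded away from zero at infinity, we also describe the trajectories which do not decay exponentially. Lastly, we show that the stability theorem of \cite{MCP} fails on every smooth bounded domain of dimension $d\ge2$ when the damping is Lipschitz and sublinear.

The reduction to a scalar dynamics is suggested by \cite{VM,CMM}. It is not exact for a distributed damping, which couples each characteristic to a continuum of others. We bound this coupling by the $L^1$ norm of the solution and measure its effect with a clock adapted to the scalar dynamics. The counterexample in higher dimension places waves along a set of rays of Nikodym type, an idea which goes back to Fefferman \cite{Fefferman}.

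Section \ref{sec-main} contains the statements and Section \ref{sec-proof} their proofs. Section \ref{sec-conclusion} lists some remaining questions. Appendix \ref{app-linear} deals with the linearized system and Appendix \ref{app-rays} with the construction of the rays.

\medskip
\noindent\textbf{Notation:} $\T=\R/2\mathbb{Z}$ carries the Lebesgue measure, of total mass $2$. The norm of $L^p(\T)$ is $\|\cdot\|_p$, and $L^p_0$ is the subspace of functions with zero mean. We write $|E|$ for the measure of a set, $\one_E$ for its indicator function, and $s_+=\max(s,0)$. The relation $A\asymp B$ means $C^{-1}B\le A\le CB$. The positive constants $c,C$ may change from line to line.

\section{Main results}\label{sec-main}

We consider the system
\begin{equation}\label{wave}
\left\{
\begin{aligned}
&z_{tt}=z_{xx}-b(x)\,\sigma(a(x)z_t), &&(t,x)\in\R_+\times(0,1),\\
&z(t,0)=z(t,1)=0, &&t\in\R_+,\\
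&z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1,
\end{aligned}
\right.
\end{equation}
where $a,b\in L^\infty(0,1)$ are nonnegative and $\omega=\{ab>0\}$ has positive measure. The case $b=1$ is the system of \cite{MCP}, and $a=1$ is that of \cite{CMP,CKMM}. Throughout, $\sigma$ belongs to the following class, taken from \cite{MCP}.

\begin{definition}[Scalar damping]
A \emph{scalar damping} is an odd, locally Lipschitz function $\sigma:\R\to\R$ which is positive on $(0,\infty)$ and has a positive derivative at $0$.
\end{definition}

For $s\ge0$ we define the averaged damping $G$ and the associated time $\Theta$ by
\[
f(x,s)=\tfrac12\, b(x)\sigma(a(x)s),\qquad G(s)=\int_0^1f(x,s)\,dx,\qquad \Theta(s)=\int_1^{\max(s,1)}\frac{d\xi}{G(\xi)} .
\]
The formula for $f$ is also used for $s<0$.

\begin{definition}[Weak damping]\label{def-weak}
The damping in \eqref{wave} is \emph{weak} if $\sigma$ is globally Lipschitz and
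\[
\sigma(s)/s\to0,\qquad G(s)\Theta(s)\to\infty\qquad\text{as }s\to\infty .
\]
\end{definition}

\begin{example}[Weak dampings]\label{ex-weak}
Let $\sigma$ be globally Lipschitz. In the following two cases the damping is weak, whatever $a$ and $b$.
\begin{enumerate}
\item $\sigma(s)=o(s)$ and $\liminf_{s\to\infty}\sigma(s)>0$. Indeed, $\inf_{[1,\infty)}G>0$ and $\Theta\to\infty$. This covers $\mathrm{sat}(s)=s/\max(1,|s|)$ and the nonmonotone saturation of \cite{MCP}.
\item $\sigma(s)\asymp s^\alpha$ on $[1,\infty)$ for some $\alpha\in(-\infty,1)$, for instance $\sigma(s)=s/(1+s^2)$. Indeed, $\sigma(s)\asymp s(1+s)^{\alpha-1}$ on $(0,\infty)$. Hence $G\le CG(s)$ on $[s/2,s]$, and $G(s)\Theta(s)\ge cs$ for $s\ge2$.
\end{enumerate}
\end{example}

Write $Z=(z,z_t)$ and $Z_0=(z_0,z_1)$. Extend $z$ to an odd function of $x\in\T$, extend $a,b$ to even functions, and set
\[
w(t,y)=\tfrac12(z_x+z_t)(t,y-t),\qquad w_0=w(0,\cdot)=\tfrac12(z_0'+z_1).
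\]
For $p\in[1,\infty]$, the map $Z_0\mapsto w_0$ is an isomorphism from $H_p$ onto $L^p_0$. We use the norm $\|Z(t)\|_{H_p}=\|w(t)\|_p$, which is equivalent to the usual one. For $p=2$ its square is the energy.

The first theorem is preliminary. Its well-posedness part is essentially known \cite{Haraux,CMP,CKMM}, and convergence in the energy space is the subject of \cite{Feireisl}. We shall need the uniformity in its last sentence.

\begin{theorem}[Well-posedness and attractivity]\label{thm-wp}
Let $\sigma$ be globally Lipschitz, $p\in[1,\infty)$ and $Z_0\in H_p$. Then \eqref{wave} has a unique solution $Z\in C(\R_+;H_p)$. For every convex $F\ge0$, the function $t\mapsto\int_\T F(w(t))$ is nonincreasing, and $\|Z(t)\|_{H_p}\to0$. Moreover, $\|Z(t)\|_{H_1}\to0$ uniformly when $w_0$ ranges over an equi-integrable subset of $L^1_0$.
\end{theorem}

Two quantities govern the decay. The first one, $\beta_*$, is the supremum of the $\beta$ for which the linearized system $z_{tt}=z_{xx}-\sigma'(0)ab\,z_t$ satisfies an estimate $\|Z(t)\|_{H_2}\le Ce^{-\beta t}\|Z_0\|_{H_2}$. One has $0<\beta_*<\infty$, see Appendix \ref{app-linear}. The second one depends on the data. For each $y\in\T$, consider the scalar ODE
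\begin{equation}\label{ode}
\partial_tr(t,y)=-f(y-t,r(t,y)),\qquad r(0,y)=|w_0(y)|,
\end{equation}
and set
\[
\tau(y)=\inf\{t\ge0: r(t,y)\le1\},\qquad \kappa=\sup\Big\{k\ge0:\int_\T e^{k\tau}<\infty\Big\}\in[0,\infty].
\]
Here is our main result.

\begin{theorem}[Characterization of exponential decay]\label{thm-exp}
Assume that the damping is weak and let $p\in[1,\infty)$.
\begin{enumerate}
\item The trajectory issued from $Z_0\in H_p$ decays exponentially in $H_p$ if and only if
\begin{equation}\label{criterion}
\int_\T \exp\big(\eps\,\Theta(|w_0(y)|)\big)\,dy<\infty\quad\text{for some }\eps>0 .
\end{equation}
\item Its decay exponent $\lambda_p=\liminf_{t\to\infty}\big(-\frac1t\log\|Z(t)\|_{H_p}\big)$ satisfies
\[
\min(\beta_*,\kappa/p)\le\lambda_p\le\kappa/p .
\]
In particular, $\lambda_p=\kappa/p$ whenever $\kappa\le p\beta_*$.
\item For all $k,R>0$ and $0<\beta<\min(\beta_*,k/p)$, there is $K>0$ such that every initial condition with $\int_\T e^{k\tau}\le R$ satisfies
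\[
\|Z(t)\|_{H_p}\le Ke^{-\beta t},\qquad t\ge0 .
\]
\end{enumerate}
\end{theorem}

If $\sigma\asymp1$ on $[1,\infty)$, monotone or not, then \eqref{criterion} says that $e^{\eps(|z_0'|+|z_1|)}$ is integrable for some $\eps>0$. If $a=1$ and $\sigma(s)\asymp s^\alpha$ with $\alpha<1$, it says the same of $\exp(\eps(|z_0'|+|z_1|)^{1-\alpha})$. For bounded data, no assumption at infinity is needed, and we recover the theorem of \cite{MCP} in the following form.

\begin{corollary}[Bounded data]\label{cor-bounded}
Let $\sigma$ be any scalar damping, $R>0$ and $0<\beta<\beta_*$. There is $K>0$ such that $\|Z_0\|_{H_\infty}\le R$ implies $\|Z(t)\|_{H_p}\le Ke^{-\beta t}\|Z_0\|_{H_p}$ for all $t\ge0$ and $p\in[1,\infty]$.
\end{corollary}

The ODE \eqref{ode} also describes the slower trajectories, through the nonincreasing function
\[
\rho_p(t)=\big\|r(t)\one_{\{r(t)>1\}}\big\|_p .
\]

\begin{theorem}[Slow decay]\label{thm-slow}
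Let $\sigma$ be globally Lipschitz with $\liminf_{s\to\infty}\sigma(s)>0$. Let $p\in[1,\infty)$ and $Z_0\in H_p$. For every $\eps\in(0,1)$ there are $c,C>0$ such that, for all large $t$,
\begin{equation}\label{two-sided}
\rho_p((1+\eps)t)\le\|Z(t)\|_{H_p}\le C\rho_p((1-\eps)t)+Ce^{-ct}.
\end{equation}
If $p>1$ and $\rho_p(t)\sim At^{-\nu}$ with $A,\nu>0$, then $\|Z(t)\|_{H_p}\sim At^{-\nu}$. If $Z_0\in H_q$ with $p<q<\infty$, then $\|Z(t)\|_{H_p}=o(t^{1-q/p})$.
\end{theorem}

\begin{example}[The saturated string]
Take $\sigma=\mathrm{sat}$, $a=b=1$ and $z_0=0$. Then $\beta_*=1/2$, $\tau=(|z_1|-2)_+$, and $r=(|z_1|-t)/2$ for $t\le\tau$. If $z_1(x)=A\log(1/x)$ with $pA\ge2$, the decay exponent is exactly $\lambda_p=1/(pA)$. If $z_1(x)=x^{-\alpha}$ with $0<\alpha<1/p$, then
\[
\rho_p(t)^p\sim 2^{1-p}\,t^{\,p-1/\alpha}\int_0^1(s^{-\alpha}-1)^p\,ds ,
\]
and for $p>1$ the same equivalent holds for $\|Z(t)\|_{H_p}^p$. Letting $\alpha\uparrow1/q$ shows that the exponent $1-q/p$ in Theorem \ref{thm-slow} cannot be improved.
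\end{example}

In higher dimension, even a small $L^\infty$ bound on the data gives no rate.

\begin{theorem}[Failure in higher dimension]\label{thm-multi}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary and let $a,b\in L^\infty(\Omega)$ be nonnegative, for instance $a=b=1$. Let $\sigma$ be globally Lipschitz with $\sigma(s)=o(s)$ at infinity. Given $R>0$ and a function $\varphi:\R_+\to(0,\infty)$ tending to $0$, there is $z_1\in C_c(\Omega)$ with $|z_1|\le R$ such that the solution of
\[
z_{tt}=\Delta z-b\,\sigma(az_t),\qquad z|_{\partial\Omega}=0,\qquad Z(0)=(0,z_1)
\]
satisfies $\|Z(t)\|_{H^1_0\times L^2}\ge\varphi(t)$ for all large $t$.
\end{theorem}

\section{Proof of the main results}\label{sec-proof}

Unless otherwise stated, $\sigma$ is globally Lipschitz and $L$ is a Lipschitz constant of all the functions $f(x,\cdot)$.

\subsection{Proof of Theorem \ref{thm-wp}}

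Since $z_t$ is odd and $z_x$ is even in $x$, we have $z_t(t,x)=w(t,t+x)-w(t,t-x)$. Thus \eqref{wave} becomes
\begin{equation}\label{eq-w}
\partial_tw(t,y)=-f\big(y-t,\,w(t,y)-w^*(t,y)\big),\qquad w^*(t,y):=w(t,2t-y).
\end{equation}
The right-hand side changes sign under $y\mapsto2t-y$, so the mean of $w$ is conserved. Conversely, a solution of \eqref{eq-w} with zero mean gives the solution $z(t,x)=\int_{t-x}^{t+x}w(t,y)\,dy$ of \eqref{wave}.

Equation \eqref{eq-w} is a globally Lipschitz ODE in $L^p(\T)$, $2$-periodic in time. It has a unique global solution, which we take absolutely continuous in $t$ for almost every $y$. If $F$ is convex and $C^1$ with bounded derivative, the symmetry above gives Haraux's inequality
\begin{equation}\label{dissipation}
\frac{d}{dt}\int_\T F(w)=-\frac12\int_\T f(y-t,w-w^*)\big(F'(w)-F'(w^*)\big)\,dy\le0 .
\end{equation}
By monotone approximation, $\int F(w(t))$ is nonincreasing for every convex $F\ge0$. In particular, $\|w(t)\|_q$ for $1\le q\le\infty$ and $\|(|w(t)|-k)_+\|_p$ for $k\ge0$ are nonincreasing.

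Let now $w^n$ be solutions with equi-integrable data in $L^1_0$. For the uniform convergence, it suffices to show that $\|w^n(2n)\|_1\to0$ along a subsequence. Take $F(s)=\sqrt{1+s^2}$. There is an integer $0\le j_n<n$ such that $\int F(w^n)$ decreases by $O(1/n)$ on $[2j_n,2j_n+2]$. The functions $v^n=w^n(2j_n+\cdot)$ solve \eqref{eq-w} and are equi-integrable on $[0,2]\times\T$.

If $x=y-t\in\pm\omega$, $|w|,|w^*|\le k$ and $|w-w^*|\ge1/k$, the integrand in \eqref{dissipation} is bounded below by a positive number depending only on $x$ and $k$. Hence $\one_{\pm\omega}(y-t)(v^n-v^{n*})$ tends to $0$ in measure, and therefore in $L^1([0,2]\times\T)$. By \eqref{eq-w}, $\sup_{t\le2}\|v^n(t)-v^n(0)\|_1\to0$. It follows that
\[
\int_\omega\phi_n(2x)\,dx\to0,\qquad\text{where }\phi_n(s)=\|v^n(0,\cdot+s)-v^n(0,\cdot)\|_1 .
\]
(Translations are controlled by the dissipation in a similar way in \cite{CN}.) Extract a subsequence such that $\phi_n(2x)\to0$ for almost every $x\in\omega$. The functions $\phi_n$ are even and subadditive, so $\{s:\phi_n(s)\to0\}$ is a subgroup of $\T$ of positive measure. By Steinhaus' theorem it equals $\T$. Since $v^n(0)$ has zero mean, dominated convergence gives
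\[
2\|w^n(2n)\|_1\le2\|v^n(0)\|_1\le\int_\T\phi_n\to0 .
\]
Convergence in $H_p$ follows from $\|w(t)\|_p\le\|(|w_0|-k)_+\|_p+(k^{p-1}\|w(t)\|_1)^{1/p}$, valid for all $k>0$. \qed

\subsection{Comparison with the scalar equation}

In this subsection, the constants depend neither on $y$ nor on the solution. Set
\[
m(t)=\|w(t)\|_1,\qquad M(t)=m(0)+\int_0^tm(s)\,ds,\qquad \Gamma(U)=\min_{[1,1+U]}G .
\]
For $s\in[t,t+1]$ we have $|w(s,\cdot)|\le \bar w:=|w(t)|+\int_t^{t+1}|\partial_tw|$, and $\|\bar w\|_1\le(1+2L)m(t)$. Therefore
\begin{equation}\label{transversal}
\int_t^{t+1}|w^*(s,y)|\,ds\le\int_t^{t+1}\bar w(2s-y)\,ds\le(L+\tfrac12)\,m(t).
\end{equation}
Fix $y$ outside a null set and let $u(t)=|w(t,y)|$. By \eqref{eq-w}, we have $u'=-f(y-t,u)+g$ with $|g|\le L|w^*|$. Hence
\begin{equation}\label{error}
\int_t^{t+1}|g|\le Cm(t),\qquad \max_{[0,t]}u\le u(0)+CM(t).
\end{equation}

Let $\Phi(t,s)$ be the flow of $r'=-f(y-t,r)$ on $[0,\infty)$ and let $P=\Phi(2,0)$. The map $P$ is an increasing bijection of $[0,\infty)$ whose difference quotients lie in $[e^{-2L},e^{2L}]$. Given $\delta\in(0,1]$, define
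\[
\xi_0=e^{-8L}\delta,\qquad \xi_j=P^{-j}\xi_0,\qquad h(\xi)=\#\{j\ge0:\xi_j<\xi\}.
\]
The nondecreasing function $h$ is our clock: $h(\xi)$ is the number of periods needed to bring $\xi$ into $[0,\xi_0]$. Note that $h(\xi)\le4$ implies $\xi\le\xi_4\le\delta$.

\begin{lemma}\label{lem-clock}
With constants depending on $\delta$, one has
\begin{gather}
1+h\asymp1+\Theta,\qquad |2h(u(0))-\tau(y)|\le C,\label{clock-size}\\
|h(\xi)-h(\xi')|\le1+C|\xi-\xi'|/\Gamma(U)\qquad\text{for }\xi,\xi'\in[0,U],\label{clock-lip}\\
\big|h(\Phi(t,s)\xi)-\big(h(\xi)-\tfrac{t-s}2\big)_+\big|\le2\qquad\text{for }t\ge s\ge0,\ \xi\ge0.\label{clock-flow}
\end{gather}
\end{lemma}

\begin{proof}
The function $D(t)=\xi-\Phi(t,0)\xi$ is nondecreasing and satisfies $|D'-f(y-t,\xi)|\le LD$. Since $\int_0^2f(y-t,\xi)\,dt=2G(\xi)$, integration and Gronwall's lemma give
\[
\frac{2G(\xi)}{1+2L}\le\xi-P\xi\le2e^{2L}G(\xi).
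\]
For $\xi\in[\xi_j,\xi_{j+1}]$ we also have $\xi-P\xi=(\xi-\xi_j)+(P\xi_{j+1}-P\xi)\asymp\xi_{j+1}-\xi_j$. So $G\asymp\xi_{j+1}-\xi_j$ on this interval. As $G$ is continuous and positive on $(0,\infty)$, we get $\xi_j\to\infty$, and $\xi_{j+1}-\xi_j\ge c\,\Gamma(U)$ whenever $\xi_j\le U$. This proves \eqref{clock-lip}. We also get $\int_{\xi_j}^{\xi_{j+1}}d\xi/G\asymp1$, which gives $1+h\asymp1+\Theta$.

By definition, $h(P^n\xi)=(h(\xi)-n)_+$. Hence $\tau/2\le h(u(0))\le\lceil\tau/2\rceil+h(1)$, which completes \eqref{clock-size}. Every nonnegative solution $r$ of the ODE is nonincreasing, so $|h(r(t))-(h(r(0))-t/2)_+|\le1$ for $t\ge0$. Applying this at the times $s$ and $t$ to the solution with $r(s)=\xi$ gives \eqref{clock-flow}.
\end{proof}

The next lemma states that the clock runs at almost the same speed along the solution of \eqref{eq-w}.

\begin{lemma}\label{lem-compare}
For $\eps\in(0,1)$ and $\delta\in(0,1]$ there is $\eta>0$ with the following property. If $t\ge8/\eps$ and
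\begin{equation}\label{small}
M(t)\le\eta\, t\,\Gamma(U),\qquad\text{where }U=\max_{[0,t]}u,
\end{equation}
then
\begin{enumerate}
\item[(a)] $h(u(t))\ge h(u(0))-(1+\eps)t/2$;
\item[(b)] either $u(t)\le\delta$, or $h(u(t))\le h(u(0))-(1-\eps)t/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $t=2\ell n$ with $n\ge1$ an integer and $4/\eps\le\ell\le8/\eps$. Set $t_i=2\ell i$ and $h_i=h(u(t_i))$. By \eqref{error} and Gronwall's lemma,
\[
|u(t_{i+1})-\Phi(t_{i+1},t_i)u(t_i)|\le Cm(t_i),\qquad 0\le i<n,
\]
where the constants now depend on $\eps$ too. Both terms on the left lie in $[0,U]$. So \eqref{clock-lip} and \eqref{clock-flow} yield
\begin{equation}\label{recursion}
|h_{i+1}-(h_i-\ell)_+|\le3+g_i,\qquad g_i:=Cm(t_i)/\Gamma(U).
\end{equation}
Since $m$ is nonincreasing, $\sum_{i<n}g_i\le CM(t)/\Gamma(U)\le C\eta t$, and this is at most $n$ if $\eta$ is small. The sequence $(g_i)$ is nonincreasing, so its average over each final segment is also at most $1$. Thus
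\[
\sum_{j=i}^{n-1}(3+g_j)\le4(n-i),\qquad 0\le i<n .
\]
Summing \eqref{recursion} gives $h_n\ge h_0-n(\ell+4)$, which implies (a) because $4\le\eps\ell$.

If $h_i>\ell$ for all $i<n$, then $h_n\le h_0-n(\ell-4)\le h_0-(1-\eps)t/2$. Otherwise, let $i<n$ be the last index with $h_i\le\ell$. Then $h_n\le4(n-i)-\ell(n-i-1)\le4$, so that $u(t)\le\delta$. This proves (b).
\end{proof}

The small values of $w$ are handled by the following estimate, proved in Appendix \ref{app-linear}.

\begin{proposition}\label{prop-linear}
One has $0<\beta_*<\infty$. For every $\beta\in(0,\beta_*)$ there are $\delta\in(0,1]$ and $C>0$ such that, for all $p\in[1,\infty)$, all $w_0\in L^p_0$ and all $t\ge s\ge0$,
\[
\|w(t)\|_p\le Ce^{-\beta(t-s)}\|w(s)\|_p+C\int_s^te^{-\beta(t-t')}\big\|w(t')\one_{\{|w(t')|>\delta\}}\big\|_p\,dt' .
\]
\end{proposition}

\subsection{Proof of Theorem \ref{thm-exp} and Corollary \ref{cor-bounded}}

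We start with some consequences of Definition \ref{def-weak}. By \eqref{clock-size}, $1+\tau\asymp1+\Theta(|w_0|)$. So \eqref{criterion} is equivalent to $\kappa>0$, and item 1 follows from item 2. Since $G(s)=o(s)$, we have $\log s=o(\Theta(s))$. A bound $\int e^{k\tau}\le R$ therefore implies
\begin{equation}\label{moments}
\|w_0\|_q\le C(k,R,q)\qquad\text{for all }q<\infty .
\end{equation}
Since $G\Theta\to\infty$, for each $\nu>0$ we have $1/G\le\nu\Theta+C_\nu$ on $[1,\infty)$. In particular $\log(1+\Theta)$ is Lipschitz. These two facts show that, for fixed $A,D>0$,
\begin{equation}\label{weak}
1+\Theta(s+D)\le C_D(1+\Theta(s)),\qquad \lim_{t\to\infty}\ t\inf_{\Theta(s)\le At}\Gamma(s+D)=\infty .
\end{equation}

\medskip
\noindent\textbf{First step: if $\int e^{k\tau}\le R$, then $M(\infty)\le C(k,R)$.}
In this step the constants may depend on $k$ and $R$. Fix $\beta=\beta_*/2$ and the corresponding $\delta$ of Proposition \ref{prop-linear}. Let $\mu>0$ be small, let $T=\mu^{-1/2}$, and let $s$ be an even integer with $m(s)\le\mu$. We claim that $m(s+2T)\le\mu/2$.

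Let $E=\{y:\Theta(|w(s,y)|)>c_0T\}$. By \eqref{clock-size}, we can fix $c_0>0$ such that $h(|w(s,y)|)<T/4$ for $y\notin E$ and $T$ large. Apply Lemma \ref{lem-compare} with $\eps=1/2$ to the solution $w(s+\cdot)$, at a time $t\in[T,2T]$. For this solution, $M(t)\le\mu(1+2T)\le1$. By \eqref{error} and \eqref{weak}, condition \eqref{small} holds for $y\notin E$ if $\mu$ is small enough. The second alternative in (b) is impossible because $h\ge0$. Hence
\[
\{|w(s+t)|>\delta\}\subset E,\qquad T\le t\le2T .
\]
Define $\zeta$ by $\Theta(\zeta+1)=c_0T$. By \eqref{weak}, $\Theta(\zeta)\ge cT$ for $T$ large. Theorem \ref{thm-wp}, \eqref{moments} and Markov's inequality give
\[
|E|\le\int_\T(|w(s)|-\zeta)_+\le\int_\T(|w_0|-\zeta)_+\le\|w_0\|_2\,\big|\{\Theta(|w_0|)\ge cT\}\big|^{1/2}\le Ce^{-c'T}
\]
for some $c'>0$. Proposition \ref{prop-linear}, with $p=1$ on $[s+T,s+2T]$, now yields
\[
m(s+2T)\le Ce^{-\beta T}\mu+C\|w_0\|_2|E|^{1/2}\le\mu/2,
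\]
provided $\mu\le\mu_0(k,R)$. This proves the claim.

By \eqref{moments}, the data under consideration are equi-integrable. Theorem \ref{thm-wp} gives an even integer $s_0(k,R)$ with $m(s_0)\le\mu_0$. Apply the claim repeatedly with $\mu_i=2^{-i}\mu_0$, rounding the times up to even integers. We obtain $\int_{s_0}^\infty m\le\sum_i\mu_i(2\mu_i^{-1/2}+2)<\infty$, which ends the first step.

\medskip
\noindent\textbf{Second step: location of the large values.}
Assume only that $M(\infty)\le D<\infty$. Fix $\delta\in(0,1]$ and $\eps\in(0,1/2)$. If $t\ge1$ and $\tau(y)\le3t$, then $\Theta(u(0))\le Ct$ and $\sup u\le u(0)+CD$. By \eqref{weak}, condition \eqref{small} holds for all such $y$ once $t$ is large. Combining Lemma \ref{lem-compare} with \eqref{clock-size}, we find $t_1=t_1(D,\eps,\delta)$ such that, for $t\ge t_1$ and almost every $y$,
\begin{align}
\tau(y)\le(1-2\eps)t&\ \Longrightarrow\ |w(t,y)|\le\delta,\label{dead}\\
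(1+2\eps)t\le\tau(y)\le3t&\ \Longrightarrow\ h(u(t))>0\ \Longrightarrow\ |w(t,y)|>\xi_0 .\label{alive}
\end{align}

\medskip
\noindent\textbf{Third step: decay estimate.}
Let $k,R,\beta$ be as in item 3, and let $\delta$ be associated with $\beta$ by Proposition \ref{prop-linear}. Choose $q>p$ large and $\eps$ small, so that
\[
\beta':=k(1-2\eps)(1/p-1/q)>\beta .
\]
By the first step, \eqref{dead} holds with a time $t_1$ which is the same for all data with $\int e^{k\tau}\le R$. H\"older's inequality and \eqref{moments} give, for $t\ge t_1$,
\[
\big\|w(t)\one_{\{|w(t)|>\delta\}}\big\|_p\le\|w_0\|_q\,\big|\{\tau>(1-2\eps)t\}\big|^{1/p-1/q}\le Ce^{-\beta't}.
\]
Proposition \ref{prop-linear} with $s=t_1$ proves item 3. If $\kappa>0$, letting $k\uparrow\kappa$ gives $\lambda_p\ge\min(\beta_*,\kappa/p)$. If $\kappa=0$, this inequality holds because the trajectory is bounded.

\medskip
\noindent\textbf{Fourth step: $\lambda_p\le\kappa/p$.}
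We may assume $\lambda_p>0$. Then $M(\infty)<\infty$, and the second step applies with $\delta=1$. Let $0<\lambda<\lambda_p$. By \eqref{alive}, for large $t$,
\[
\big|\{(1+2\eps)t\le\tau\le3t\}\big|\le\xi_0^{-p}\|w(t)\|_p^p\le Ce^{-p\lambda t}.
\]
The function $\tau$ is finite almost everywhere. Summing over the times $t,t+1,\dots$, we get $|\{\tau\ge(1+2\eps)t\}|\le Ce^{-p\lambda t}$. Hence $\kappa\ge p\lambda/(1+2\eps)$. Letting $\eps\to0$ and $\lambda\uparrow\lambda_p$ ends the proof of Theorem \ref{thm-exp}. \qed

\begin{proof}[Proof of Corollary \ref{cor-bounded}]
Replace $\sigma$ by the odd function which agrees with it on $[0,2R\|a\|_\infty]$ and is constant afterwards. By Theorem \ref{thm-wp}, the solution of the new system satisfies $|w|\le R$ and $|z_t|\le2R$. It is thus the solution of the original system, which is unique among bounded solutions since $\sigma$ is locally Lipschitz. The new damping is weak by Example \ref{ex-weak}, and $\tau\le C(R)$. The first step and \eqref{dead} give a time $t_1(R,\delta)$ after which $|w|\le\delta$. Apply Proposition \ref{prop-linear} with $s=t_1$, and use $\|w(t)\|_p\le\|w_0\|_p$ for $t\le t_1$. The constants do not depend on $p$, so we may let $p\to\infty$.
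\end{proof}

\subsection{Proof of Theorem \ref{thm-slow}}

Here $\inf\Gamma>0$, and $M(t)=o(t)$ by Theorem \ref{thm-wp}. Fix $\delta\in(0,1]$ and $\eps\in(0,1)$. For $t$ large, independently of $y$, Lemma \ref{lem-compare} applies with $\eps/2$ in place of $\eps$.

If $r((1+\eps)t,y)>1$, then $h(r((1+\eps)t,y))\ge5$. For large $t$, \eqref{clock-flow} and (a) give
\[
h(r((1+\eps)t,y))\le h(u(0))-(1+\eps)t/2+2<h(u(t)).
\]
Since $h$ is nondecreasing, $u(t)>r((1+\eps)t,y)$. Next, if $u(t)>\delta$, then \eqref{clock-lip}, (b) and \eqref{clock-flow} give, for large $t$,
\[
h(u(t)+1)\le h(u(0))-(1-\eps/2)t/2+C<h(r((1-\eps)t,y)),
\]
so that $r((1-\eps)t,y)>u(t)+1$. We have shown that, for all large $t$,
\begin{equation}\label{sandwich}
\rho_p((1+\eps)t)\le\|w(t)\|_p,\qquad \big\|w(t)\one_{\{|w(t)|>\delta\}}\big\|_p\le\rho_p((1-\eps)t).
\end{equation}
The first inequality is the lower bound in \eqref{two-sided}. For the upper bound, apply Proposition \ref{prop-linear} with $s=(1-\eps/2)t$, and use the second inequality with $\eps/2$ together with $(1-\eps/2)^2\ge1-\eps$.

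Assume now $p>1$ and $\rho_p(t)\sim At^{-\nu}$. Since $\rho_1\le\rho_p^p$, estimate \eqref{two-sided} in $H_1$ gives $m(t)\le C_0t^{-p\nu}$ for large $t$. For arbitrary $\delta$ and $\eps$, \eqref{sandwich} then yields, for large $t$,
\[
\rho_p((1+\eps)t)^p\le\|w(t)\|_p^p\le\rho_p((1-\eps)t)^p+\delta^{p-1}C_0t^{-p\nu}.
\]
Multiply by $t^{p\nu}$, let $t\to\infty$, and then let $\eps,\delta\to0$. This gives $\|w(t)\|_p\sim At^{-\nu}$.

Finally, let $w_0\in L^q$. Since $\Theta(s)\le Cs$, we have $\{\tau>t\}\subset\{|w_0|>ct\}$ for large $t$. As $r\le|w_0|$,
\[
\rho_p(t)^p\le(ct)^{p-q}\int_{\{|w_0|>ct\}}|w_0|^q=o(t^{p-q}),
\]
and \eqref{two-sided} concludes the proof. \qed

\subsection{Proof of Theorem \ref{thm-multi}}

We first build free waves with bounded data which are concentrated on a very small subset of space-time. Fix $T>0$. For $(x,\theta)\in\Omega\times\mathbb S^{d-1}$, let $X_t(x,\theta)$ be the position at time $t$ of the billiard trajectory in $\Omega$ starting from $x$ with velocity $\theta$. Let $\mathcal O$ be the set of pairs for which this trajectory is defined on a neighborhood of $[-T,T]$ and meets $\partial\Omega$ there finitely many times, always transversally. The following statement is proved in Appendix \ref{app-rays}.

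\begin{proposition}\label{prop-rays}
Let $B$ be an open ball with $\overline B\subset\Omega$, and let $\eta>0$. There are finitely many closed cubes $Q_j\subset B$ with disjoint interiors, and unit vectors $\theta_j$, such that $Q_j\times\{\theta_j\}\subset\mathcal O$ and
\[
\sum_j|Q_j|\ge\frac{|B|}2,\qquad \int_{-T}^T\Big|\bigcup_jX_t(Q_j,\theta_j)\Big|\,dt\le\eta .
\]
\end{proposition}

We use the following case of the theorem on propagation of singularities \cite{MS}, \cite[Chapter XXIV]{Hormander}. Let $Q$ be compact with $Q\times\{\theta\}\subset\mathcal O$. Let $\psi\in L^2$ be supported in $Q$, with wave front set contained in $Q\times\R\theta$. Then the free Dirichlet wave with data $(0,\psi)$ is smooth in $(0,T)\times\Omega$ outside the set $\{(t,X_{\pm t}(x,\theta)):x\in Q,\ 0\le t\le T\}$.

\begin{lemma}\label{lem-wave}
For $B$ as above and $T,\eta>0$, there is $\psi\in C_c^\infty(B)$ with $|\psi|\le1$ and $\|\psi\|_{L^2}^2\ge|B|/8$ such that the free Dirichlet wave $v$ with data $(0,\psi)$ satisfies $\|v_t\|_{L^1((0,T)\times\Omega)}\le\eta$.
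\end{lemma}

\begin{proof}
By Proposition \ref{prop-rays}, we can choose the $Q_j,\theta_j$ so that the compact set
\[
\mathcal S=\bigcup_j\{(t,X_{\pm t}(x,\theta_j)):x\in Q_j,\ 0\le t\le T\}
\]
satisfies $T|B||\mathcal S|<\eta^2$. Take smooth functions $0\le\chi_j\le1$, supported in the interior of $Q_j$, with $\int\chi_j^2\ge\frac23|Q_j|$. Set $\psi^n_j=\chi_j\cos(n\theta_j\cdot x)$ and $\psi^n=\sum_j\psi^n_j$, and let $v^n$ be the wave with data $(0,\psi^n)$. Then $|\psi^n|\le1$, $\lim\|\psi^n\|_{L^2}^2\ge|B|/6$, and $\psi^n\rightharpoonup0$ in $L^2$.

Let $Y_j$ be the Fr\'echet space of $L^2$ functions supported in $Q_j$ whose derivatives of all orders in the directions orthogonal to $\theta_j$ belong to $L^2$. The sequence $(\psi_j^n)_n$ is bounded in $Y_j$. By microlocal ellipticity, the elements of $Y_j$ have their wave front set in $Q_j\times\R\theta_j$.

Let $O$ be a ball whose closure lies in $((0,T)\times\Omega)\setminus\mathcal S$. By propagation of singularities, the solution operator maps $Y_j$ into $H^2(O)$, and it is continuous by the closed graph theorem. So $(v^n)$ is bounded in $H^2(O)$. It tends weakly to $0$ in $H^1(O)$, hence $v_t^n\to0$ in $L^2(O)$ by Rellich's theorem. Since $\|v^n_t\|_{L^2((0,T)\times\Omega)}^2\le T|B|$, the Cauchy--Schwarz inequality gives
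\[
\limsup_n\|v^n_t\|_{L^1((0,T)\times\Omega)}\le(T|B||\mathcal S|)^{1/2}<\eta .
\]
Take $\psi=\psi^n$ with $n$ large.
\end{proof}

We can now prove Theorem \ref{thm-multi}. Take disjoint balls $B_k$, $k\ge1$, inside a compact subset of $\Omega$, and set $\alpha_k=R2^{-k}(|B_k|/8)^{1/2}$. Choose $T_k\uparrow\infty$ such that $\varphi\le\alpha_{k+1}/2$ on $[T_k,\infty)$. Define $\nu_k$ by $\nu_kT_kR|\Omega|^{1/2}=\alpha_k/4$. Since $\sigma$ is sublinear, there is $C_k>0$ with $|b\,\sigma(as)|\le\nu_k|s|+C_k$ for all $s$. Define $\eta_k$ by $C_k\eta_k=(|B_k|/8)^{1/2}\alpha_k/4$.

Let $\psi_k$ and $V^k=(v^k,v^k_t)$ be given by Lemma \ref{lem-wave} for $B_k,T_k,\eta_k$, and set
\[
z_1=\sum_{k\ge1}R2^{-k}\psi_k\in C_c(\Omega).
\]
Then $|z_1|\le R$. The energy of $z$ is nonincreasing, so $\|z_t(t)\|_{L^2}\le R|\Omega|^{1/2}$. With the scalar product of $H^1_0\times L^2$, Duhamel's formula gives
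\[
\langle Z(t),V^k(t)\rangle=R2^{-k}\|\psi_k\|_{L^2}^2-\int_0^t\!\!\int_\Omega b\,\sigma(az_t)\,v^k_t .
\]
Divide by $\|V^k(t)\|=\|\psi_k\|_{L^2}\ge(|B_k|/8)^{1/2}$. For $t\le T_k$ we obtain
\[
\|Z(t)\|_{H^1_0\times L^2}\ge\alpha_k-\nu_kT_kR|\Omega|^{1/2}-C_k\eta_k(|B_k|/8)^{-1/2}=\alpha_k/2 .
\]
For $k\ge2$ and $t\in[T_{k-1},T_k]$, this is at least $\varphi(t)$. \qed

\section{Conclusion}\label{sec-conclusion}

For a string with a weak distributed damping, monotone or not, exponential decay is equivalent to the integrability condition \eqref{criterion}, and the exponent is $\kappa/p$ as long as this number does not exceed $\beta_*$. When $\kappa/p>\beta_*$, we only locate the exponent between $\beta_*$ and $\kappa/p$. For unbounded data, our rates do not cover dampings such as $\sigma(s)=se^{-|s|}$ with $a=1$, for which $G\Theta$ stays bounded. In dimension $d\ge2$, Theorem \ref{thm-multi} shows that bounded or continuous data give no rate. It leaves open the case of smoother data with a nonmonotone saturation.

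\appendix

\section{An estimate based on the linearized system}\label{app-linear}

We prove Proposition \ref{prop-linear}. We use the classical idea that a one-dimensional hyperbolic system is a compact perturbation of the decoupled one, see \cite{NRL}.

Let $f_0(x)=\frac12\sigma'(0)a(x)b(x)$ and $\mu=\exp(-\int_\T f_0)\in(0,1)$. Let $W(t,s)$ be the evolution family of \eqref{eq-w} when $f(x,s)$ is replaced by $f_0(x)s$. It is $2$-periodic, and by Theorem \ref{thm-wp} it consists of contractions of each $L^p_0$. Set $V=W(2,0)$. Integrating
\[
\partial_tw=-f_0(y-t)w+f_0(y-t)w^*
\]
for fixed $y$ and using \eqref{transversal}, we get
\[
V=\mu I+\mathcal K,\qquad \|\mathcal Kv\|_\infty\le C\|v\|_1 .
\]
In particular, $\mathcal K$ is a Hilbert--Schmidt operator on $L^2_0$. The spectrum of $V$ on the complexification of $L^2_0$ thus consists of $\mu$ and of eigenvalues which can only accumulate at $\mu$. By Theorem \ref{thm-wp}, $V^nv\to0$ for all $v$, so every eigenvalue has modulus less than $1$. The spectral radius, which equals $e^{-2\beta_*}$, therefore lies in $[\mu,1)$. Hence $0<\beta_*<\infty$.

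Let $\beta<\beta'<\beta_*$, so that $\mu<e^{-2\beta'}$ and $\|V^jv\|_2\le Ce^{-2\beta'j}\|v\|_2$. We have
\[
V^n-\mu^nI=\sum_{j<n}\mu^{n-1-j}\,V^j\mathcal K=\sum_{j<n}\mu^{n-1-j}\,\mathcal KV^j .
\]
For $v\in L^1_0$, the first identity gives $\|V^nv\|_1\le Ce^{-2\beta'n}\|v\|_1$. The second one then gives $\|V^nv-\mu^nv\|_\infty\le Ce^{-2\beta'n}\|v\|_1$. Consequently, $W(t,s)$ has norm at most $C_1e^{-\beta'(t-s)}$ on $L^p_0$, with $C_1$ independent of $p$.

Let $N(x,s)=f(x,s)-f_0(x)s$, which satisfies $|N(x,s)|\le L|s|$. Set $\nu=(\beta'-\beta)/(2C_1)$. Since $\sigma$ is differentiable at $0$ and $a,b$ are bounded, there is $\delta\in(0,1]$ such that $|N(x,s)|\le\nu|s|$ for $|s|\le2\delta$. If $|w-w^*|>2\delta$, then $\max(|w|,|w^*|)$ exceeds $\delta$ and is at least $|w-w^*|/2$. Hence
\[
\|N(\cdot-t,w-w^*)\|_p\le2\nu\|w\|_p+4L\big\|w\one_{\{|w|>\delta\}}\big\|_p .
\]
The function $N(\cdot-t,w-w^*)$ has zero mean by symmetry. Duhamel's formula gives
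\[
\|w(t)\|_p\le C_1e^{-\beta'(t-s)}\|w(s)\|_p+\int_s^te^{-\beta'(t-t')}\Big((\beta'-\beta)\|w\|_p+4LC_1\big\|w\one_{\{|w|>\delta\}}\big\|_p\Big)(t')\,dt' ,
\]
and Gronwall's lemma, applied to $e^{\beta't}\|w(t)\|_p$, concludes the proof. \qed

\section{A family of billiard rays with a small union}\label{app-rays}

We prove Proposition \ref{prop-rays} by focusing the rays at many successive times, with smaller and smaller perturbations. This adapts to billiards the Baire category constructions of Besicovitch and Nikodym sets in \cite{Korner,CCHK}.

\medskip
\noindent\textbf{First step: localization.}
The set $\mathcal O$ has full measure \cite[Chapter 6]{CFS}. By transversality it is open, and the reflection times and reflected velocities depend smoothly on $(x,\theta)$. So $X$ is locally Lipschitz on $[-T,T]\times\mathcal O$, and smooth near the points where $X_t\in\Omega$.

Between two reflections, $\partial_\theta X_t$ is affine in $t$. It does not vanish identically there: otherwise $\partial_\theta(X_t,\partial_tX_t)=0$, whereas the billiard flow is a local diffeomorphism and $d\ge2$. Thus, for each point of $\mathcal O$, there are only finitely many $t\in[-T,T]$ for which $X_t\in\partial\Omega$ or $\partial_\theta X_t=0$.

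By Fubini's theorem, there are a direction $\theta_0$ and a finite union $B'\subset B$ of closed dyadic cubes with $|B'|\ge|B|/2$ and $B'\times\{\theta_0\}\subset\mathcal O$. We use a chart of the sphere in which $\theta_0=0\in\R^{d-1}$. Divide $B'$ into dyadic cubes $Q$ of small side $\ell$, and set $\widehat Q=Q\times\{|\theta|\le\ell\}$. By Lipschitz continuity, $|X_t(\widehat Q)|\le C_2|Q|$ for $|t|\le T$, with $C_2$ independent of $\ell$ and $Q$.

Let $\nu>0$. By compactness, if $\ell$ is small enough, we can attach to each $Q$ a compact set $J\subset[-T,T]$ with $|J|\ge2T-\nu$ such that $X$ is smooth and $\partial_\theta X\ne0$ near $J\times\widehat Q$.

Call \emph{step graph} a set $\Sigma=\bigcup_jQ_j\times\{\theta_j\}$, where the $Q_j$ are finitely many dyadic cubes tiling $Q$ and $|\theta_j|<\ell$. It suffices to find, for each $Q$, a step graph such that
\begin{equation}\label{thin}
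|X_t(\Sigma)|<\nu|Q|
\end{equation}
for all $t\in J$. Indeed, the integral in Proposition \ref{prop-rays} is then at most $(2T+C_2)\nu|B|$, and $\nu$ is arbitrary.

\medskip
\noindent\textbf{Second step: focusing.}
At each point of $J\times\widehat Q$ there is a linear map $S:\R^d\to\R^{d-1}$ such that
\[
\det(\partial_xX+\partial_\theta X\,S)=0 .
\]
If $\partial_xX$ is singular, take $S=0$. Otherwise, choose a unit vector $e$ with $|\partial_\theta X\,e|=\|\partial_\theta X\|$, set $\zeta=(\partial_xX)^{-1}\partial_\theta X\,e$, and take $S=-e\,\zeta^\top/|\zeta|^2$, so that $\zeta$ is in the kernel. In both cases $\|S\|\le\|\partial_xX\|/\|\partial_\theta X\|$, which is bounded on $J\times\widehat Q$.

By uniform continuity, there is $\eps>0$, independent of the point, with the following property. With the same $S$, the determinant has modulus at most $\nu/2$ at all points of $J\times\widehat Q$ whose coordinates $t,x,\theta$ are each within $\eps$ of those of the given point.

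\medskip
\noindent\textbf{Third step: iteration.}
Property \eqref{thin} is stable in the following sense. If it holds for a compact set $\Sigma\subset\widehat Q$ and all $t$ in a compact set, then it holds, for the same times, for all compact subsets of $\widehat Q$ lying in some neighborhood of $\Sigma$. This follows from the outer regularity of the Lebesgue measure, the uniform continuity of $X$, and compactness in $t$.

Cover $J$ by sets $J_i=J\cap[t_i-\eps,t_i+\eps]$, $1\le i\le n$, with $t_i\in J$. Suppose that a step graph $\Sigma$ satisfies \eqref{thin} on $J_1\cup\dots\cup J_{i-1}$. For $i=1$, take $\Sigma=Q\times\{0\}$. Subdivide the cubes of $\Sigma$. On a small cube with center $x'$ contained in $Q_j$, replace the constant $\theta_j$ by the function $\theta_j+S(x-x')$, where $S$ is given by the second step at the point $(t_i,x',\theta_j)$. Let $\Sigma'$ be the compact union of the graphs of these functions.

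If the subdivision is fine enough, $\Sigma'$ lies in $Q\times\{|\theta|<\ell\}$ and, by stability, satisfies \eqref{thin} on $J_1\cup\dots\cup J_{i-1}$. Moreover, the area formula and the second step give $|X_t(\Sigma')|\le\nu|Q|/2$ for $t\in J_i$. By stability again, a step graph close enough to $\Sigma'$ satisfies \eqref{thin} on $J_1\cup\dots\cup J_i$. After $n$ steps, \eqref{thin} holds on $J$. \qed

\end{document}
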